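# Learning Optimal Auctions in Exact Equilibrium When Past Bids Are Public

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns from bids gives returning bidders a reason to lie. We study this problem in the large-market setting of Abernethy, Cummings, Kumar, Morgenstern and Taggart. There are $T$ rounds, each with $J$ items and $n$ anonymous bidders holding fresh values in $[0,1]$, and each bidder expects at most $k$ return visits. Their revenue guarantee in exact equilibrium relies on private bids and does not converge to the optimum.

We assume that the bidders know the value distributions and have common information about attendance. We give an online auction with an essentially unique perfect Bayesian equilibrium, however much of the past the bidders see. With high probability, all bids are within $n(k/T)^{1/3}$ of values and the average revenue is within $\tilde O(n^2J^{1/3}(k/T)^{1/3})$ of Myerson's. With public bids, the rate $(k/T)^{1/3}$ for these two errors together is optimal for anonymous equilibria of mechanisms that are truthful in each round, already when $n=1$. The auction is not known to be efficient. A polynomial-time variant attains the rate $(k/T)^{1/5}$.

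## 1 Introduction

Myerson's optimal auction [17] needs the bidders' value distributions, and a seller who runs many auctions will estimate them from past bids. A bidder who expects to return can then profit from bidding low today. Abernethy et al. [1] used differential privacy to limit this profit in a large market, where nobody attends more than $k$ of the $T$ rounds.

They prove two guarantees. In the first (their Theorems 13 and 14), truthful bidding is an approximate equilibrium, and the revenue approaches the optimum if the bidders do bid truthfully. The second (their Theorems 19 and 20) concerns exact equilibrium. It hides each bid from the other bidders too, since rivals who notice a bid can react to it. With privacy parameter $\epsilon$, its loss bound contains terms of order $J\ln n/\epsilon$ and $J^{2/3}(k\epsilon)^{1/3}$. For $n\ge2$, no choice of $\epsilon$ makes both vanish.

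We improve the second guarantee. Our loss vanishes at the optimal rate in $k/T$, the guarantee holds in every equilibrium, and nothing needs to stay secret once a round ends.

### 1.1 Our Results and Techniques

The upper bounds hold for arbitrary distributions on $[0,1]$. They assume a finite horizon, fresh values, and bidders who know the distributions and have common information about attendance. The seller sees only bids and never pays a bidder.

- **Main result (Theorem 7).** Algorithm 2 has an essentially unique equilibrium. With high probability, all bids are within $n(k/T)^{1/3}$ of values, and the loss per round is $\tilde O(n^2J^{1/3}(k/T)^{1/3})$. We make no claim about its running time.
- **An efficient auction (Theorem 6).** Algorithm 1 runs in polynomial time and, with high probability, loses $\tilde O(nJ(k/T)^{1/5})$ per round. Its bids are within $(k/T)^{1/5}$ of values after every history.
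- **A lower bound (Theorem 8).** Let $n=J=1$, let bids be public, and let each round's auction be truthful. In anonymous equilibria, the loss and the bid error cannot both be $o((k/T)^{1/3})$. This uses markets where $k$ bounds the expected number of returns. We do not prove it under a hard cap, and we do not claim that our dependence on $n$ and $J$ is optimal.

Three ideas give the main result.

First, the seller learns only from a public log, which at most one bidder per round can influence. Everything else about the past is irrelevant to payoffs, and backward induction shows that nobody reacts to it.

Second, the log records coarse information often and fine information rarely. Distance between bids is measured by the resulting change in winning probability. A lie can therefore move the log only in proportion to how much it moves the liar's current allocation.

Third, that winning probability depends on the unknown distributions of her rivals. We replace their bids with resampled *shadows*, whose law is known up to a constant factor.

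### 1.2 Related Work

Learning against a long-lived buyer goes back to Amin et al. [2]. Kanoria and Nazerzadeh [14] use bidders' identities to set personal reserves. Liu et al. [16] introduced the privacy approach. They analyze exact equilibria with private bids and compete with the best reserve price. Deng et al. [5] obtain approximate equilibria for empirical reserve pricing.

The closest later work is by Huh and Kandasamy [13]. For discrete types and public histories, they make truthful reporting a Nash equilibrium. Their loss is $O((\log|\Pi|+1/\beta)\sqrt{k/T})$ against a finite class $\Pi$, where $\beta$ is the smallest penalty for a lie. For continuous values $\beta=0$, and Theorem 8 shows that the exponent itself must then change.

We borrow several tools:

- Mixing in a strictly truthful auction comes from [18] and is used in [1, 13, 16].
- Payoff shocks are used to force Markov play in [3].
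- Our multiscale record is related to tree aggregation [4, 8].
- Our exploration rule adapts policy elimination [7].
- Resampling within intervals appears in [12], and dominated empirical distributions in [11].
- The lower bound combines instances in the style of [15] with a mimicking argument in the spirit of [2].

## 2 Model and Preliminaries

There are $T\ge2$ rounds and $n$ finite, disjoint populations. In each round the seller has $J\le n$ identical items, and one unit-demand bidder arrives from each population. The bidder from population $i$ draws a fresh independent value from $D_i$ and submits a bid. Values and bids lie in $[0,1]$; for $[0,h]$, multiply all error bounds by $h$.

Each bidder knows $\mathbf D=D_1\times\dots\times D_n$ and maximizes the expected sum of her quasi-linear utilities. The seller knows $n,J,k,T$, commits to a mechanism, and sees only the $n$ bids of each round.

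**Definition 1** ($k$-large market). *Attendance is a random process independent of the values and the seller's coins. The bidders know its law and observe it up to the current round. Given this information, each bidder present expects to attend at most $k$ later rounds, where $1\le k\le T$.*

Any commonly known schedule with at most $k$ rounds per bidder qualifies.

Bidders see whatever the seller publishes. They may also see any part of the bids, values, outcomes and coins of earlier rounds. In a *perfect Bayesian equilibrium* (PBE), each bidder acts optimally at every information set. Her beliefs assign the true laws to her rivals' current values and to all future draws. Our upper bounds hold whatever she believes about the past.

A *truthful auction* is a lottery over monotone allocation rules with critical-bid payments. Let $\mathrm{OPT}(\mathbf D)$ be the optimal one-round revenue.

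**Definition 2** (Loss). *Let $\mathrm{Rev}_t$ be the expected revenue of round $t$, given all earlier rounds. Then $\mathrm{Loss}=\mathrm{OPT}(\mathbf D)-\frac1T\sum_t\mathrm{Rev}_t$.*

We work on a grid $\{0,\dots,K\}$, where the point $p$ stands for the value $p/K$. For a grid law $F$, write $F\{p\}$ for the mass at $p$ and $F(p)$ for the mass strictly below $p$. Write $F\succeq G$ if $F(p)\le G(p)$ for all $p$.

For a product grid law $\mathbf G$, let $M_{\mathbf G}$ be Myerson's auction [9, 17]. It scores input $j$ by its ironed virtual value $\psi_j$. An input outside the support gets the score of the next lower support point, or $-\infty$ if there is none. The at most $J$ highest positive scores win, with ties broken by index.

Let $P_j^{\mathbf G}(\mathbf z_{-j})$ be $j$'s least winning input, or $K+1$ if she cannot win. If changing one bidder's input does not change whether she wins, the set of winners stays the same. If she becomes a winner, she displaces at most one other winner.

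**Theorem 3** (Devanur et al. [6]; for (b) see also [1, Lemma 33]).

*(a) If $\mathbf F$ is a product grid law with $F_j\succeq G_j$ for all $j$, then $M_{\mathbf G}$ earns at least $\mathrm{OPT}(\mathbf G)$ on $\mathbf F$.*

*(b) Rounding all values down to the grid lowers $\mathrm{OPT}$ by at most $J/K$.*

Throughout, $\alpha\in(0,1)$ is a failure probability, $L=\lceil\ln(100nT^2/\alpha)\rceil$, and $\mathrm{TV}$ is total variation distance.

## 3 Unique Equilibrium from a Public Log

Both of our auctions have the following form.

**Definition 4** (Logged mechanism). *The seller keeps a public log. Before each round, the log determines a truthful* main auction, *at most one* monitored *population, and a law $\mathcal R(b)$ of the next record for each monitored bid $b$. The round has three steps, each using fresh coins.*

1. *Announce independent uniform numbers $\rho_1,\rho_2\in[\frac1{8T},\frac1{4T}]$, and collect the bids.*
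2. *With probability $1-\frac1{2T}$, run the main auction. With probability $\rho_1$, offer one item to a uniformly random bidder at a uniform price in $[0,1]$. With probability $\rho_2$, do the same with price density $2p$. Otherwise sell nothing.*
3. *Append a draw from $\mathcal R(b)$ to the log, or a blank if nobody is monitored.*

*An offer is accepted when the bid is at least the price. Let $x(b)$ be the monitored bidder's overall winning probability against truthful rivals. We require $x$ to be continuous and $\mathcal R$ to be continuous in total variation.*

The next theorem reduces the repeated game to a condition on one round.

**Theorem 5.** *In a $k$-large market, every logged mechanism has a PBE. After every history, all PBEs prescribe the same bids almost surely, and unmonitored bidders bid their values. Suppose that in some round*

$$x(b')-x(b)>\frac{2k}{\eta}\,\mathrm{TV}(\mathcal R(b),\mathcal R(b'))\qquad\text{for all }b<b'.\tag{1}$$

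*Then the monitored bidder bids within $\eta$ of her value in that round.*

We call such an equilibrium *essentially unique*.

*Proof.* We use backward induction. Suppose that from every history at the end of round $t$, all PBEs agree almost surely with one fixed profile. Suppose also that this profile's bids depend only on the bidder's value, the current $\rho_1,\rho_2$, the log and the attendance. The future utility of a bidder present in round $t$ is then a function of the updated log and the attendance. It lies in $[-k,k]$.

An unmonitored bid does not affect the log, so it maximizes current utility. All branches are truthful and the $\rho_1$ branch is strictly so. Hence this bid equals the value.

The monitored bidder, with value $v$, therefore maximizes

$$a(b)+\frac{\rho_1}{n}\int_0^b(v-p)\,dp+\frac{\rho_2}{n}\int_0^b2p(v-p)\,dp .$$

Here $a$ collects the main auction and the future. It is continuous and does not depend on $\rho_1,\rho_2$, so a maximizer exists.

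The maximum is convex in $(\rho_1,\rho_2)$ and hence differentiable almost everywhere. At a point of differentiability, all maximizers give the same values to the two integrals. Two maximizers $b<b'$ would then satisfy $\int_b^{b'}(v-p)\,dp=\int_b^{b'}p(v-p)\,dp=0$. This gives $\int_b^{b'}(v-p)^2dp=0$, which is impossible. So the maximizer is almost surely unique, and the induction continues. A measurable selection of maximizers is a PBE by the one-shot deviation principle.

Finally assume (1), and let $b<v-\eta$. Raising the bid to $b'=v-\eta$ adds

$$\int_b^{b'}(v-p)\,dx(p)\ge\eta\,(x(b')-x(b))$$

to current utility. It lowers future utility by at most $2k\,\mathrm{TV}(\mathcal R(b),\mathcal R(b'))$, which is smaller. So $b$ is not optimal. The case $b>v+\eta$ is symmetric. $\square$

## 4 A Polynomial-Time Online Auction

A uniform posted price makes (1) easy to check. Our first auction explores with such prices and then stops learning.

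> **Algorithm 1: Explore, then commit**
>
> **Parameters:** $K=\lceil(T/k)^{1/5}\rceil$, $\eta=1/K$, $\lambda=1/(4kK^2)$, $m=\lceil8LK^2/\lambda\rceil$.
>
> 1. Monitor each population for $m$ rounds. The main auction offers one item to the monitored bidder at a uniform price. With probability $\lambda$, record $Y=b-\eta(1+U)$, where $U$ is uniform on $[0,1]$. Otherwise record a blank.
> 2. Let $\hat F_i$ be the empirical law of $\max(0,\lfloor KY\rfloor)$ over population $i$'s records, or the point mass at $0$ if there are none. Set $G_i(p)=\min(1,\hat F_i(p)+\eta)$ for $1\le p\le K$.
> 3. In all remaining rounds, monitor nobody. The main auction is $M_{\mathbf G}$ on the inputs $\lfloor Kb_j\rfloor$.

**Theorem 6.** *Algorithm 1 runs in polynomial time and has an essentially unique PBE in every $k$-large market. After every history, all bids are within $(k/T)^{1/5}$ of values. With probability at least $1-\alpha$, $\mathrm{Loss}=O(LnJ(k/T)^{1/5})$.*

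In the terminology of [1], Algorithm 1 is $(k/T)^{1/5}$-bid-approximate BIC. The proof is in Appendix A.

## 5 A Rate-Optimal Online Auction

Algorithm 1 gives up revenue while it learns. Our second auction learns from nearly optimal auctions instead.

For each population it keeps a *band*: two grid laws with $\underline F_i(p)\le\overline F_i(p)$ for all $p$. The band contains every grid law whose CDF lies between them. Its width is $\omega_i(p)=\overline F_i(p)-\underline F_i(p)$. The algorithm also keeps a set $\mathcal H$ of product grid laws, called *hypotheses*.

Write $F\sqsupseteq G$ if $F\succeq G$ and their masses at every point agree within a factor $e^{1/(4n)}$. A *witness* for $\mathbf G$ in band $i$ is a law $F_i^{\mathbf G}\sqsupseteq G_i$ contained in that band.

> **Algorithm 2: Phased elimination with shadows**
>
> **Parameters:** $K=\lceil J^{2/3}n^{-2}(T/k)^{1/3}\rceil$, $\eta=\frac1{16nK}$, $\lambda=\frac{\eta}{16kL}$, $\delta=\frac1{16nKT}$, and
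> $$\epsilon_r=2^{-r},\qquad \sigma_r=45n^2\epsilon_r+\frac{3JL}{K},\qquad m_r=\Big\lceil\frac{2\cdot10^4L^2}{\lambda}\Big(\frac1{\epsilon_r^{2}}+\frac K{\epsilon_r}\Big)\Big\rceil .$$
>
> **Initialize:** Each band contains all grid laws, and $\mathcal H$ contains all product grid laws.
>
> **For** phases $r=0,1,\dots$, until time runs out:
>
> 1. For each $i$ in turn, take the mixture $\nu$ and weights $w$ of Lemma 12, and monitor population $i$ for $m_r$ rounds. The main auction draws $\mathbf G\sim\nu$ and runs Algorithm 3. Records come from Algorithm 4.
> 2. Replace all bands by those computed from this phase's records (Section B.2).
> 3. Let $\mathcal H'$ be the set of hypotheses in $\mathcal H$ with a witness in every new band. Replace $\mathcal H$ by those $\mathbf G\in\mathcal H'$ with $\mathrm{OPT}(\mathbf G)\ge\sup_{\mathcal H'}\mathrm{OPT}-\sigma_{r+1}$.
>
> If a new band or $\mathcal H'$ is empty, stop monitoring and sell nothing in the main auction.

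**Theorem 7** (Main theorem). *In every $k$-large market, Algorithm 2 has an essentially unique PBE, whatever the bidders observe about earlier rounds. With probability at least $1-\alpha$, every bid is within $\eta\le\frac{n}{16J^{2/3}}(k/T)^{1/3}$ of its value, and*

$$\frac1T\sum_{t=1}^T\mathrm{Rev}_t\ \ge\ \mathrm{OPT}(\mathbf D)-O\Big(L^4n^2J^{1/3}\Big(\frac kT\Big)^{1/3}\Big).$$

The subroutines and the proof are in Appendix B.

## 6 A Lower Bound for Public Bids

Let $n=J=1$. The *public history* consists of all past bids and outcomes, together with the seller's announcements.

An online auction is *round-wise truthful* if, at every public history, a bid $b$ wins with a nondecreasing probability $x(b)$ and pays $bx(b)-\int_0^bx$ in expectation. The seller may keep coins secret. Since she sees only bids, the rule $x$ and the law of the next public history, given the current history and bid, are the same in every market. Bidders' beliefs follow these laws.

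A PBE is *anonymous* if the law of each bid depends only on the current value and the public history.

**Theorem 8.** *For $1\le k\le T$ there is a finite family of $k$-large markets with the following property. Fix a round-wise truthful online auction and an anonymous PBE in each market. Suppose that in each, with probability at least $1-\alpha$, no bid exceeds its value by more than $\eta$. Then in one of the markets,*

$$\mathbb E[\mathrm{Loss}]+\eta+\alpha\ \ge\ \frac1{1000}\Big(\frac kT\Big)^{1/3}.$$

In these markets, either every bidder is new or each round's bidder is drawn uniformly from a fixed pool. Future utilities in the proof of Theorem 5 then do not depend on identities, so the equilibrium of Algorithm 2 is anonymous. With $\alpha=1/T$, Theorems 7 and 8 match up to logarithmic factors. The proof is in Appendix C.

## A Omitted Proofs for the Polynomial-Time Online Auction (Algorithm 1)

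### A.1 Revenue on Dominating and Nearby Distributions

We first verify Theorem 3(a) for our tie-breaking rule.

*Proof of Theorem 3(a).* Couple $v_j\sim G_j$ and $z_j\sim F_j$ so that $v_j\le z_j$, independently across $j$. Fix $\mathbf z_{-j}$ and write $P_j=P_j^{\mathbf G}(\mathbf z_{-j})$. Let $\theta_j$ be the $J$-th largest of the numbers $\psi_l(z_l)^+$ with $l\ne j$, padding with zeros.

Inputs at least $P_j$ have score at least $\theta_j$, and smaller inputs have score at most $\theta_j$. If $P_j\le K$, it is the lowest support point of an ironed interval, so

$$\frac{P_j}K\Pr[v_j\ge P_j]=\mathbb E[\psi_j(v_j)\mathbf 1\{v_j\ge P_j\}].$$

Hence $P_j/K\ge\theta_j$ and

$$\mathbb E(\psi_j(v_j)-\theta_j)^+=(P_j/K-\theta_j)\Pr[v_j\ge P_j]\le(P_j/K-\theta_j)\Pr[z_j\ge P_j].$$

If $P_j=K+1$, all three expressions vanish. The revenue is therefore at least

$$\mathbb E\Big[\sum_j(\psi_j(v_j)-\theta_j)^++\sum_{j\text{ wins}}\theta_j\Big].$$

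Let $\theta$ be the $(J+1)$-th largest of all the $\psi_l(z_l)^+$. Winners have $\theta_j=\theta$, and there are $J$ of them if $\theta>0$. Losers have $\psi_j(v_j)\le\theta$. So the bracket is at least $J\theta+\sum_j(\psi_j(v_j)-\theta)^+$. This is at least the sum of the $J$ largest $\psi_j(v_j)^+$, whose mean is $\mathrm{OPT}(\mathbf G)$. $\square$

Both algorithms use the following consequence.

**Lemma 9.** *Let $\beta\ge0$. Suppose that for each $j$, $z_j\sim G_j$ can be coupled with $v_j\sim D_j$ so that $\Pr[z_j/K<v_j-\beta]\le\tau$. Then $\mathrm{OPT}(\mathbf G)\ge\mathrm{OPT}(\mathbf D)-J(\beta+2/K+n\tau)$.*

*Proof.* Let $M$ be Myerson's auction for the rounded values $\lfloor Kv_j\rfloor$. Run it on $z_j'=\min(K,z_j+\lceil K\beta\rceil)$. Except with probability $n\tau$, these inputs equal $\max(z'_j,\lfloor Kv_j\rfloor)$. The latter are independent and dominate the rounded values. By Theorem 3, $M$ earns at least $\mathrm{OPT}(\mathbf D)-J/K-Jn\tau$ on $\mathbf z'$. Expressing the critical values in terms of $\mathbf z$ lowers each of the at most $J$ payments by at most $\beta+1/K$. $\square$

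### A.2 Truthfulness and Revenue of Algorithm 1

*Proof of Theorem 6.* During exploration, $\mathrm{TV}(\mathcal R(b),\mathcal R(b'))\le\lambda K(b'-b)$. The right side of (1) is thus at most $(b'-b)/2$, and the left side is at least $\frac34(b'-b)$. Theorem 5 gives the claims about equilibrium. The auction $M_{\mathbf G}$ is computable in polynomial time [9].

Each record lies in $[v-3\eta,v]$. The values behind the records are i.i.d., because the decision to record is an independent coin. By a Chernoff bound, population $i$ has at least $LK^2$ records except with probability $e^{-L}$.

Let $F_i$ be the law of $\lfloor Kv\rfloor$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical CDF of those rounded values is within $\eta$ of $F_i$ except with probability $2e^{-2L}$. So with probability at least $1-\alpha$, for all $i$ and $p$,

$$F_i(p)\le G_i(p)\le F_i(p+3)+2\eta .$$

By the first inequality and Theorem 3(a), $M_{\mathbf G}$ earns at least $\mathrm{OPT}(\mathbf G)$. By the second, $G_i$ dominates the law obtained from $(\lfloor Kv\rfloor-3)^+$ by moving its top $2\eta$ of mass to zero. Lemma 9 with $\beta=4\eta$ and $\tau=2\eta$ then bounds the loss of $M_{\mathbf G}$ by $J(6+2n)\eta$.

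Exploration adds at most $Jnm/T=O(LnJ(k/T)^{1/5})$. The branches outside the main auction add at most $J/T$. $\square$

## B Omitted Proofs and Subroutines for the Rate-Optimal Online Auction (Algorithm 2)

We use the bounds $K\le T$, $L\ge5$, $e^{-L}\le1/(nK)$ and $1+\ln(2/\delta)\le L$, which follow from the definitions. The estimates below take finitely many values. Only finitely many bands and hypothesis sets can therefore arise, and the algorithm's choices raise no measurability issue.

### B.1 Subroutines of Algorithm 2

#### B.1.1 Jittered rounding

For real $b$, let $z(b)$ be $\lfloor Kb+\xi\rfloor$ clipped to $\{0,\dots,K\}$. The noise $\xi$ is fresh and has density $f(\xi)=\frac12e^{-|\xi|}$.

Consider the law of $z(v-\beta)$, where $v\sim D_i$ and the offset $\beta$ may be random and may depend on $v$.

- It is an *input law* if $\beta\in[-\eta,\eta]$.
- It is a *shaded law* if $\beta\in[\eta,3\eta]$.
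- It is denoted $G_i^*$ if $\beta=3\eta$.

Mixtures of shaded laws are shaded. The jitter turns a small lie into a small multiplicative change in probabilities.

**Lemma 10.** *Let $A$ be an input law and $B,B'$ shaded laws of population $i$. Then $A\sqsupseteq B\sqsupseteq G_i^*$, and $B'\{p\}\le2B\{p\}$ for all $p$. Moreover, $\mathrm{OPT}(\mathbf G^*)\ge\mathrm{OPT}(\mathbf D)-2JL/K$.*

*Proof.* Using the same $v$ and $\xi$ gives the dominance. The offsets differ by at most $4\eta$, so the masses agree within a factor $e^{4K\eta}=e^{1/(4n)}$.

If $\xi\ge-L$, then $z(v-3\eta)\ge Kv-L-2$. Lemma 9 with $\tau=e^{-L}$ gives a loss of at most $J(L+5)/K\le 2JL/K$. $\square$

#### B.1.2 The shadow auction

To verify (1), the seller needs a lower bound on the probability of each price faced by the monitored bidder. We obtain one by cutting the grid into cells whose masses are known to small relative error.

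The cell boundaries for population $j$ are its *anchors*. Start with $0$ and $K+1$. Then examine $p\in\{1,\dots,K\}$ in nondecreasing order of $\omega_j(p)$, and add $p$ if

$$|\overline F_j(p)-\overline F_j(a)|>4n\,\omega_j(p)\quad\text{for every current anchor }a.$$

> **Algorithm 3: Shadow auction for hypothesis $\mathbf G$ and monitored population $i$**
>
> 1. For each $j$, let $z_j=z(b_j)$. Let $a,a'$ be the consecutive anchors with $a\le z_j<a'$.
> 2. Draw $U_j$ uniformly from $(0,1)$, and set the rank $q_j=(1-U_j)\overline F_j(a)+U_j\overline F_j(a')$.
> 3. Define the shadow $s_j$ by: $s_j\ge p$ if and only if $q_j>F_j^{\mathbf G}(p)$.
> 4. Let $P_j=P_j^{\mathbf G}(\mathbf s_{-j})$. Serve $j$ if she wins in $M_{\mathbf G}(z_i,\mathbf s_{-i})$ and $z_j\ge P_j$. Charge critical bids.

For fixed coins, $z_j$ and $s_j$ are nondecreasing in $b_j$, and $P_j$ does not depend on $b_j$. So the auction is feasible and truthful. The monitored bidder is served exactly when $z_i\ge P_i$.

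Let $\mu_j^{\mathbf G}(p)$ be the probability that $j$'s threshold in $M_{\mathbf G}$ equals $p$ when her rivals are drawn from $\mathbf G$. From now on, sums over $p$ run from $1$ to $K$. Call the bands *$\epsilon$-accurate for $\mathbf G$* if

$$\sum_p\mu_j^{\mathbf G}(p)\,\omega_j(p)\le\epsilon\quad\text{for every }j.$$

**Lemma 11.** *Suppose every band contains a shaded law and a witness for $\mathbf G$, and the bands are $\epsilon$-accurate for $\mathbf G$. Suppose the bids are independent and within $\eta$ of values. Then in Algorithm 3:*

*(a) $\frac13\mu_j^{\mathbf G}(p)\le\Pr[P_j=p]\le3\mu_j^{\mathbf G}(p)$ for all $j$ and $p$;*

*(b) the expected revenue is at least $\mathrm{OPT}(\mathbf G)-45n^2\epsilon-JL/K$.*

*Proof.* Fix $j$ and drop the subscript. Let $B$ be the shaded law in the band, and let $A\sqsupseteq B$ be the law of $z$.

*Part (a).* By the order of insertion, consecutive anchors satisfy

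$$\overline F(a')-\overline F(a)>4n\max(\omega(a),\omega(a')).$$

So $B(a')-B(a)$ equals $\overline F(a')-\overline F(a)$ up to a factor $1\pm\frac1{4n}$. Passing from $B$ to $A$, the density of the rank $q$ lies in $[e^{-3/(4n)},e^{1/(2n)}]$. The masses of the shadow therefore agree with those of $G_j$ within a factor $e^{1/n}$. Multiplying over the $n-1$ rivals proves (a).

*Dominance.* At each anchor, $\Pr[q\le\overline F(a)]=A(a)\le B(a)\le\overline F(a)$. The CDF of $q$ is linear between these points, so $q$ dominates the uniform law. Hence the shadow dominates the witness, and so dominates $G_j$. Let $W$ be the set of winners of $M_{\mathbf G}(\mathbf s)$. Theorem 3(a) gives

$$\mathbb E\sum_{j\in W}P_j/K\ge\mathrm{OPT}(\mathbf G).$$

*Mismatches.* Call $j$ mismatched if exactly one of $z_j,s_j$ is at least $P_j$. This is impossible if $P_j\in\{0,K+1\}$.

For $1\le p\le K$, the construction gives an anchor $a$ with $\omega(a)\le\omega(p)$ and $|\overline F(p)-\overline F(a)|\le4n\omega(p)$. Both $|B(p)-B(a)|$ and $|F^{\mathbf G}(p)-\overline F(a)|$ are then at most $(4n+1)\omega(p)$. Compare each of the events $\{z\ge p\}$ and $\{s\ge p\}$ with $\{z\ge a\}=\{q>\overline F(a)\}$. The probability that exactly one of the first two occurs is at most

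$$(e^{1/4}+e^{1/2})(4n+1)\,\omega(p)\le15n\,\omega(p).$$

The threshold $P_j$ is independent of $(z_j,s_j)$. By (a) and accuracy, the expected number of mismatched bidders is at most $45n^2\epsilon$.

*Part (b).* A member of $W$ goes unserved only if she is mismatched, or if she is the one bidder displaced by a mismatched $i\notin W$. So the number of unserved members of $W$ is at most the number of mismatches. A served bidder needs $z_j\ge P_j$, so she pays at least $(P_j-\xi_j^+)/K$. Since $\mathbb E\max_j\xi_j^+\le1+\ln n\le L$, part (b) follows. $\square$

#### B.1.3 Choosing the mixture

Fix the monitored population $i$. Positive weights $w(1),\dots,w(K)$ place each grid point $\zeta$ at a position $y(\zeta)$ on a line. Define

$$y(\zeta)=\sum_{p\le\zeta}w(p),\qquad c_p=y(p)-\tfrac12w(p),\qquad d_w(\zeta,p)=|y(\zeta)-c_p| .$$

Then $\zeta<p$ exactly when $y(\zeta)<c_p$, and $d_w(\zeta,p)\ge w(p)/2$.

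Let $\kappa\{\zeta\}=\underline F_i\{\zeta\}+\overline F_i\{\zeta\}$, a measure of total mass $2$. The following quantity will control the error of our estimate at $p$:

$$\Phi_w(p)=\sum_{\zeta=0}^K\frac{\kappa\{\zeta\}}{d_w(\zeta,p)}+\frac1{Kw(p)} .$$

A single mixture makes it small, on average, at the thresholds of every hypothesis.

**Lemma 12.** *There is a finitely supported law $\nu$ on $\mathcal H$ such that $w=\delta+\mathbb E_{\mathbf G\sim\nu}\,\mu_i^{\mathbf G}$ satisfies $\sum_p\mu_i^{\mathbf G}(p)\Phi_w(p)\le10L$ for all $\mathbf G\in\mathcal H$.*

*Proof.* Let $\mathcal U\subset\mathbb R^K$ be the closed convex hull of the vectors $\mu_i^{\mathbf G}$. Each $d_w(\zeta,p)$ is linear and positive in $w$. So

$$g(\mu',\mu)=\sum_p\mu(p)\Phi_{\delta+\mu'}(p)$$

is continuous on $\mathcal U\times\mathcal U$, convex in $\mu'$ and linear in $\mu$.

We bound $g(\mu,\mu)$. Let $w=\delta+\mu$, whose total is at most $2$, and fix $\zeta$. For $p>\zeta$ we have $d_w(\zeta,p)\ge\frac12(w(\zeta+1)+\dots+w(p))$. Positive numbers $a_1,\dots,a_m$ satisfy

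$$\sum_l\frac{a_l}{a_1+\dots+a_l}\le1+\ln\frac{a_1+\dots+a_m}{a_1}.$$

Hence $\sum_{p>\zeta}w(p)/d_w(\zeta,p)\le2(1+\ln(2/\delta))\le2L$. The same bound holds for the sum over $p\le\zeta$. Therefore $g(\mu,\mu)\le8L+1\le9L$.

By the minimax theorem, some $\mu'\in\mathcal U$ has $\max_\mu g(\mu',\mu)\le9L$. By continuity, a nearby finite mixture achieves $10L$. $\square$

#### B.1.4 The multiscale record

Each level of the record is twice as precise as the one before and is used half as often. All levels thus contribute equally to our bound on the incentive to lie.

> **Algorithm 4: Multiscale record of the bid $b$**
>
> 1. Let $\zeta=z(b-2\eta)$ with fresh noise, and draw $U$ uniformly from $[-1,1]$.
> 2. Choose a level $\ell\in\{0,\dots,2L-1\}$ with probability $\lambda2^{-\ell}$, and record $(\ell,Y)$, where $Y=y(\zeta)+2^{-\ell}U$.
> 3. With the remaining probability, record a blank.

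**Lemma 13.** *Let $\bar y(b)=\mathbb E\,y(z(b-2\eta))$. For $b<b'$, $\mathrm{TV}(\mathcal R(b),\mathcal R(b'))\le\lambda L\,(\bar y(b')-\bar y(b))$.*

*Proof.* Use the same noise $\xi$ for both bids, so that $\zeta\le\zeta'$. At level $\ell$, the two uniform laws are at distance at most $2^{\ell-1}(y(\zeta')-y(\zeta))$. Multiply by $\lambda2^{-\ell}$, sum over the $2L$ levels, and average over $\xi$. $\square$

### B.2 Distribution Estimation from the Log

We now define the new band of population $i$ at the end of phase $r$. Fix $p$. Let $g_0(Y)=\mathbf 1\{Y<c_p\}$, and for $\ell\ge1$ let

$$g_\ell(Y)=\mathbf 1\{Y<c_p\}-\tfrac12\mathbf 1\{Y+2^{-\ell}<c_p\}-\tfrac12\mathbf 1\{Y-2^{-\ell}<c_p\}.$$

A record $(\ell,Y)$ contributes $Z=2^\ell g_\ell(Y)/\lambda$, and a blank contributes $Z=0$. Let $\hat F(p)$ be the average of $Z$ over the $m_r$ rounds.

Put $S=\lambda m_r$. Using the old band, define

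$$V(p)=\Phi_w(p)+\frac{2\omega_i(p)}{w(p)},\qquad\gamma(p)=\sqrt{\frac{12L\,V(p)}{S}}+\frac{4L}{S\,w(p)} .$$

Consider all grid CDFs $F$ with $|F(p)-\hat F(p)|\le\gamma(p)$ for every $p$. The new band consists of their pointwise infimum and supremum. Its width is at most $2\gamma(p)$.

The next lemma assumes nearly truthful bids. Section B.3 justifies that assumption.

**Lemma 14.** *Suppose the old band contains a shaded law, and the monitored bids are almost surely within $\eta$ of values in all $m_r$ rounds. Then, with probability at least $1-2Ke^{-L}$, the new band contains a shaded law.*

*Proof.* *Mean.* Fix $p$ and $\zeta$, and write $d=d_w(\zeta,p)\in[\delta/2,2]$. Let $f_\ell=\Pr[y(\zeta)+2^{-\ell}U<c_p]$. Adding a fair $\pm2^{-\ell}$ to level-$\ell$ noise gives level-$(\ell-1)$ noise. So $g_\ell$ has mean $f_\ell-f_{\ell-1}$ at level $\ell\ge1$. The sum over levels telescopes. Since $2^{1-2L}\le\delta/2$,

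$$\mathbb E[Z\mid\zeta]=f_{2L-1}=\mathbf 1\{\zeta<p\}.$$

*Variance.* For $\ell\ge1$ we have $|g_\ell|\le\frac12$, and $g_\ell(Y)\ne0$ requires $2^\ell\le2/d$. Hence

$$|Z|\le\frac2{\lambda d}\le\frac4{\lambda w(p)},\qquad\mathbb E[Z^2\mid\zeta]\le\frac1\lambda\Big(1+\frac14\sum_{\ell\ge1:\,2^\ell\le2/d}2^\ell\Big)\le\frac3{\lambda d}.$$

Let $B$ be the shaded law in the old band. Every nonempty superlevel set of $\zeta\mapsto1/d_w(\zeta,p)$ is an interval $[a,a')$ with $a\le p\le a'$. Its mass under $B$ is at most

$$\overline F_i(a')-\underline F_i(a)=[\overline F_i(a')-\overline F_i(p)]+\omega_i(p)+[\underline F_i(p)-\underline F_i(a)]\le\kappa([a,a'))+\omega_i(p).$$

Integrating over heights up to the maximum $2/w(p)$ gives $\mathbb E_{\zeta\sim B}[1/d_w(\zeta,p)]\le V(p)$.

Given the past, $\zeta$ has a shaded law $B_t$ in round $t$. By Lemma 10, its masses are at most twice those of $B$. So $Z$ has conditional mean $B_t(p)$ and conditional variance at most $6V(p)/\lambda$. It differs from its conditional mean by at most $5/(\lambda w(p))$.

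*Concentration.* We use Freedman's inequality [10]. If martingale differences are bounded by $R$ and their conditional variances sum to at most $\Sigma$, then their sum exceeds $\sqrt{2\Sigma L}+2RL/3$ in absolute value with probability at most $2e^{-L}$.

It follows that $|\hat F(p)-\frac1{m_r}\sum_tB_t(p)|\le\gamma(p)$ except with that probability. Take a union bound over $p$. The mixture $\frac1{m_r}\sum_tB_t$ is the required shaded law. $\square$

The choice of mixture halves the accuracy parameter in each phase, whatever the bidders do.

**Lemma 15.** *If the old bands are $\epsilon_r$-accurate for $\mathbf G\in\mathcal H$, then the new bands are $\epsilon_{r+1}$-accurate for $\mathbf G$.*

*Proof.* Write $\mu=\mu_i^{\mathbf G}$. Lemma 12 gives $\sum_p\mu\Phi_w\le10L$, and in particular $\sum_p\mu/w\le10LK$. By Cauchy–Schwarz,

$$\sum_p\mu\sqrt V\le\sqrt{10L}+\sqrt{2\epsilon_r\cdot10LK}.$$

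Since $S\ge2\cdot10^4L^2(\epsilon_r^{-2}+K/\epsilon_r)$,

$$\sum_p2\mu\gamma\le\frac{22L}{\sqrt S}+31L\sqrt{\frac{K\epsilon_r}S}+\frac{80L^2K}S\le\frac{\epsilon_r}2.\qquad\square$$

The initial bands are $1$-accurate. So in phase $r$, the bands are $\epsilon_r$-accurate for all of $\mathcal H$.

### B.3 Truthfulness of Algorithm 2

Call a phase *valid* if, at its start, every band contains a shaded law and $\mathbf G^*\in\mathcal H$. Phase $0$ is valid.

**Lemma 16.** *In every round of a valid phase, all equilibrium bids are within $\eta$ of values.*

*Proof.* The jitter and Lemma 13 give the continuity required by Definition 4, so Theorem 5 applies. It remains to check (1).

The rivals are truthful. By Lemma 11(a), the monitored bidder faces threshold $p$ in the main auction with probability at least $(w(p)-\delta)/3$. Let

$$C(b)=K\sum_p(w(p)-\delta)f(p-Kb).$$

The main auction runs with probability at least $3/4$. Together with the $\rho_1$ branch, this gives

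$$x'(b)\ge\frac{C(b)}4+\frac1{8nT}.$$

Shifting the argument of $f$ by $2K\eta\le1/8$ changes $f$ by a factor less than $2$. Also, $f$ sums to less than $2$ over any translate of the integers. Hence

$$\bar y'(b)=K\sum_pw(p)f(p-Kb+2K\eta)\le2C(b)+2K\delta=2C(b)+\frac1{8nT}.$$

Thus $x'>\bar y'/8$. Since $2k\lambda L/\eta=1/8$, Lemma 13 gives (1). $\square$

### B.4 Revenue of Algorithm 2

We first show that validity persists and that valid phases earn nearly optimal revenue.

**Lemma 17.** *Suppose phase $r$ is valid. Then $\mathrm{Rev}_t\ge\mathrm{OPT}(\mathbf D)-2\sigma_r-J/T$ in each of its rounds. If the phase is completed, the next phase is valid with probability at least $1-2nKe^{-L}$.*

*Proof.* Every $\mathbf G\in\mathcal H$ has $\mathrm{OPT}(\mathbf G)\ge\mathrm{OPT}(\mathbf G^*)-\sigma_r$. For $r\ge1$ this follows from the elimination rule, and for $r=0$ from $\sigma_0\ge J$.

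Given the past, the attendance and $\rho_1,\rho_2$, the bids are independent. They are within $\eta$ of values by Lemma 16. By Lemmas 10 and 11(b), the main auction earns at least $\mathrm{OPT}(\mathbf D)-2\sigma_r$. The other branches cost at most $J/T$.

By Lemmas 14 and 16, with the stated probability every new band contains a shaded law. These laws are witnesses for $\mathbf G^*$ by Lemma 10, so $\mathbf G^*\in\mathcal H'$.

Take any $\mathbf G\in\mathcal H'$, and apply Lemma 11(b) with the new bands and truthful bids. The new bands are $\epsilon_{r+1}$-accurate by Lemma 15. No truthful auction earns more than $\mathrm{OPT}(\mathbf D)$, so

$$\mathrm{OPT}(\mathbf G)\le\mathrm{OPT}(\mathbf D)+45n^2\epsilon_{r+1}+JL/K\le\mathrm{OPT}(\mathbf G^*)+\sigma_{r+1}.$$

Hence $\mathbf G^*$ is not eliminated. $\square$

It remains to sum over the phases.

*Proof of Theorem 7.* Theorem 5 gives existence and essential uniqueness. By Lemma 17, all phases are valid except with probability $2nKTe^{-L}\le\alpha$. Assume that they are. Lemma 16 then gives the bound on bids.

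Phase $r$ lasts at most $Q(\epsilon_r^{-2}+K/\epsilon_r)$ rounds, where $Q=O(nL^2/\lambda)=O(n^2kKL^3)$. At most $2L$ phases begin. Let $r(t)$ be the phase of round $t$. Splitting the phases at $\epsilon_r=\sqrt{Q/T}$ gives

$$\sum_t\epsilon_{r(t)}\le3\sqrt{QT}+2LQK .$$

By Lemma 17,

$$\mathrm{Loss}=O\Big(L^{3/2}n^3\sqrt{\frac{kK}T}+L^4n^4\frac{kK^2}T+\frac{JL}K\Big).$$

Let $K_0=J^{2/3}n^{-2}(T/k)^{1/3}$. If $K_0<1$, then $n^2J^{1/3}(k/T)^{1/3}>J$ and the revenue claim is trivial. Otherwise $K_0\le K\le2K_0$. Using $J\le n$, each of the three terms is $O(L^4n^2J^{1/3}(k/T)^{1/3})$. $\square$

## C Omitted Proofs for the Lower Bound

### C.1 The Hard Markets

Let $N=\lceil T/k\rceil$, $m=\lceil2N^{1/3}\rceil$, $d=1/(4m)$ and $\Delta=d/8\le1/64$. Put $p_j=\frac34+jd$ for $0\le j\le m$.

**Market $0$.** Every bidder attends once. The distribution $D^0$ is supported on $\{\frac12,p_0,\dots,p_m\}$, with $\Pr[v\ge p_j]=(\frac12-\Delta)/p_j$. The price $\frac12$ is optimal and earns $\frac12$. Every higher price earns at most $\frac12-\Delta$.

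**Market $j$, for $1\le j\le m$.** Each round's bidder is drawn uniformly and independently from a pool of $N$, so the market is $k$-large. The distribution $D^j$ is obtained from $D^0$ by moving the atom at $p_{j-1}$ to $p_j$. That atom has mass at most $d$. The price $p_j$ shows that

$$\mathrm{OPT}(D^j)\ge(\tfrac12-\Delta)(1+d)\ge\tfrac12+2\Delta .$$

Represent a round's rule $x$ by a random price $P\in[0,1]\cup\{\infty\}$ with $\Pr[P<b]\le x(b)\le\Pr[P\le b]$. Let $u(v,b)$ be the utility in that round. Then $u(v,v)=\mathbb E(v-P)^+$, and the bid $b$ pays at most $\mathbb E[P\,\mathbf 1\{P\le b\}]$.

Suppose $b'$ maximizes $u(v',\cdot)$. Then $x(b')$ is a subgradient of $v\mapsto u(v,v)$ at $v'$, so $\Pr[P<v']\le x(b')\le\Pr[P\le v']$. It follows that $b'$ pays at most $\mathbb E[P\,\mathbf 1\{P\le v'\}]$. It also follows that, for $v\ge v'$,

$$u(v,v)-u(v,b')\le(v-v')\Pr[v'\le P<v].\tag{2}$$

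### C.2 Bidder Utility and Revenue

The next lemma shows that the pool does at least as well as a cartel that imitates market $0$ and bears $N$ times the cost of its lies.

**Lemma 18.** *Suppose $\mathbb E[\mathrm{Loss}]\le\Delta/8$ in market $0$. Then in some market $j\ge1$, the bidders' total expected utility is at least $T(\bar s-9/128)$, where $\bar s=\mathbb E_{D^j}[v]-\frac12$.*

*Proof.* Bidders in market $0$ maximize current utility, so round $t$ earns at most $\frac12-\Delta\Pr[P_t>\frac12]$. Hence $\sum_t\Pr[P_t>\frac12]\le T/8$ in market $0$. Choose $j$ such that $\sum_t\Pr[p_{j-1}\le P_t<p_j]\le T/m$, also in market $0$.

Couple $v\sim D^j$ with $v'\sim D^0$ so that they are equal unless $(v',v)=(p_{j-1},p_j)$. At a public history $H$, let $b$ be the market-$j$ equilibrium bid for $v$. Let $b'$ be the market-$0$ equilibrium bid for $v'$, and put $c=u(v,v)-u(v,b')$.

Let $V_t(H)$ be the expected total utility of all bidders in market $j$ from round $t$ on. By anonymity and uniform attendance, the current bidder's future utility is $V_{t+1}/N$. She weakly prefers $b$ to $b'$, so

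$$\mathbb E[V_{t+1}\mid H,b]\ge\mathbb E[V_{t+1}\mid H,b']-N\big(u(v,b)-u(v,b')\big).$$

Add $u(v,b)$ to both sides and use $u(v,b)\le u(v,v)$:

$$u(v,b)+\mathbb E[V_{t+1}\mid H,b]\ \ge\ u(v,v)-Nc+\mathbb E[V_{t+1}\mid H,b'].$$

The left side has mean $V_t(H)$. The inequality holds at every history, so we may iterate it along the bids $b'$. The histories generated by those bids have their market-$0$ law.

Along them, $\sum_t\mathbb E\,u(v,v)\ge\frac78T\bar s$. By (2), $\sum_t\mathbb E\,c\le d^2T/m=4d^3T$. Since $\bar s\le\frac12$ and $Nd^3\le1/512$, the total utility is at least $T(\bar s-\frac1{16}-\frac1{128})$. $\square$

Bidders obtain this much utility only if the seller often charges a low price.

*Proof of Theorem 8.* Since $m\le3(2T/k)^{1/3}$, we have $\Delta/8=1/(256m)\ge(k/T)^{1/3}/1000$. If market $0$ has expected loss above $\Delta/8$, we are done. Otherwise take the market $j$ of Lemma 18.

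For $v\sim D^j$ and a price $P$, put $s(P)=\mathbb E(v-P)^+$ and $R(P)=P\Pr[v\ge P-\eta]$, with $R(\infty)=0$. By the assumption on bids, round $t$ earns at most $\mathbb E\,R(P_t)+\alpha$ in expectation. Also, $R(P)$ exceeds the revenue of the price $P-\eta$ by at most $\eta$. We claim that for every $P$,

$$\mathrm{OPT}(D^j)+\eta-R(P)\ \ge\ 2\Delta\big(1-8(\bar s-s(P))\big).\tag{3}$$

- If $P\le\frac12$, then $R(P)\le P$ and $s(P)=\bar s+\frac12-P$. The claim follows from $16\Delta\le1$.
- If $\frac12<P\le\frac34$, then $R(P)\le\frac12+\eta$ and $s(P)\le\bar s$. The left side is at least $2\Delta$ and the right side is at most $2\Delta$.
- If $P>\frac34$, then $s(P)\le\bar s-\frac14\Pr[v\ge\frac34]\le\bar s-\frac18$. The left side is nonnegative and the right side is nonpositive.

Equilibrium utility in round $t$ is at most $\mathbb E\,s(P_t)$. Average (3) over the rounds of the market-$j$ equilibrium and apply Lemma 18:

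$$\mathbb E[\mathrm{Loss}]+\eta+\alpha\ge2\Delta\Big(1-\frac{72}{128}\Big)\ge\frac\Delta8 .\qquad\square$$
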